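# A Short Proof of the Regret Bound for Continuous Action Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the regret bound of Majzoubi et al. for CATS, their contextual bandit algorithm for continuous actions. One Chernoff calculation shows that a bad tree is unlikely to be the outcome of training. The same calculation improves the regret from $T^{4/5}$ to $T^{3/4}\log T$ and shows that the training data need not be partitioned.

## 1 Introduction

A contextual bandit learner sees a context, picks an action, and learns the loss of that action only. When the actions form the interval $[0,1]$ and the losses are arbitrary, the best action may be impossible to locate. One can still compete with policies whose actions are smoothed over a window of radius $h$ [2].

Majzoubi, Zhang, Chari, Krishnamurthy, Langford and Slivkins [1] made this computationally practical with CATS. This $\epsilon$-greedy algorithm routes each context down a tree of binary classifiers from a class $\mathcal F$. Their main theorem says that, under realizability, CATS has smoothed regret $O\big((T^4\ln|\mathcal F|/h^3)^{1/5}\big)$. The difficulty is that the tree is trained one node at a time. It need not minimize the empirical loss, and the problem faced by a node depends on what was learned below it.

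This paper makes two contributions:

- We reprove the theorem, for the same algorithm and under the same assumption, from a single lemma (Lemma 3). The proof uses no external result beyond the inequalities of Markov and Jensen.
- With the same argument, we obtain regret $\tilde O\big((T^3\ln|\mathcal F|/h^3)^{1/4}\big)$ under a different tuning (Theorem 4), and a guarantee for training without data partitioning (Appendix B).

**Discussion.** The proof in [1] follows the order of training. It derives a deviation bound for importance-weighted losses from a variance-adaptive form of Freedman's inequality. It then builds a good event for each node by induction, conditioning each time on the data used further down. This conditioning is the reason each level receives its own block of data. A case analysis removes the lower-order terms, and a union bound over rounds ends the proof.

We instead fix a tree and ask how likely training is to return it. If the tree is returned, each of its classifiers did at least as well on the data as the ideal classifier for its node. Adding these comparisons gives one sum, which must be nonpositive. For a bad tree this sum has a large positive mean, by telescoping. Its increments are small, because one example contributes at most the total variation of its cost vector to a whole level. Since the tree is fixed, there are no random subtrees to condition on and no events to propagate. Since the variance bound is deterministic, a plain Chernoff calculation suffices.

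**Related work.** The closest work is [1], and we know of no other proof of its theorem. The training procedure is the filter tree of Beygelzimer, Langford and Ravikumar [3]. Our telescoping step is a variant of their regret-transfer inequality [3, Theorem 2], with the comparator classifiers of [1]. The total variation bound was suggested by the running-time analysis in [1], which uses the fact that the cost vectors have only two jumps.

Smoothed regret and the Lipschitz property of smoothed losses come from [2]. Bounding the survival probability of each bad hypothesis is the Occam's razor argument [4]. The exponential-moment calculation is the standard one behind Bernstein-type martingale inequalities [5, 6].

Later algorithms achieve $\sqrt T$ and first-order smoothed regret [7, 8]. They use regression oracles and assume that the mean loss lies in a known class, so they do not imply the theorem considered here.

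## 2 Preliminaries

**Setting and key definitions.** The pairs $(x_t,\ell_t)$ are i.i.d. from a distribution $\mathcal D$, where $x_t\in\mathcal X$ and $\ell_t:[0,1]\to[0,1]$. In round $t$ the learner sees $x_t$, plays $a_t\in[0,1]$ and observes $\ell_t(a_t)$.

Fix $h\in(0,1]$. For $b\in[0,1]$, let $I_b=[b-h,b+h]\cap[0,1]$. The length $|I_b|$ is at least $h$. It is nondecreasing for $b\le 1/2$ and nonincreasing for $b\ge1/2$. Define
$$
\mathtt{Smooth}_h(a\mid b)=\frac{\mathbf 1\{a\in I_b\}}{|I_b|},\qquad
\mu_x(b)=\int_0^1\mathtt{Smooth}_h(a\mid b)\,\mathbb E[\ell(a)\mid x]\,da .
$$
The smoothed loss of a policy $\pi:\mathcal X\to[0,1]$ is $\lambda_h(\pi)=\mathbb E\,\mu_x(\pi(x))$.

**Tree policies.** Let $K=2^D$ with $D\ge1$, and let $\mathcal A_K=\{0,\frac1K,\dots,\frac{K-1}K\}$. Label the leaves of the complete binary tree of depth $D$ by $\mathcal A_K$ in increasing order. The root is at level $0$. We write $\mathcal A(v)$ for the set of labels in the subtree of node $v$.

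Let $\mathcal F$ be a finite class of maps $\mathcal X\to\{\mathtt{left},\mathtt{right}\}$, and let $v.f(x)$ be the child of $v$ selected by $f(x)$. A *tree policy* $\tau$ assigns a classifier $f^v\in\mathcal F$ to each internal node $v$. Following these classifiers from $v$ on context $x$ leads to a label $\tau^v(x)\in\mathcal A(v)$, and we set $\tau(x)=\tau^{\mathrm{root}}(x)$. The set $\mathcal F_K$ of tree policies has $|\mathcal F|^{K-1}$ elements, and $\mathcal F_\infty=\bigcup_K\mathcal F_K$.

**The performance benchmark.** Let $\mathbb E_t$ denote expectation given the rounds before $t$. The smoothed regret against a policy class $\Pi$ is
$$
\operatorname{Reg}(T,\Pi,h)=\sum_{t=1}^T\mathbb E_t[\ell_t(a_t)]-T\inf_{\pi\in\Pi}\lambda_h(\pi).
$$
This is the quantity controlled by the high-probability argument of [1]. We bound its expectation as well.

**Miscellaneous notation.** Put $\lambda^\star=\mathbb E\min_{b\in\mathcal A_K}\mu_x(b)$. The *excess loss* of $\tau\in\mathcal F_K$ is $r(\tau)=\lambda_h(\tau)-\lambda^\star\in[0,1]$.

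## 3 Algorithm

We recall CATS from [1]. Its inputs are $\epsilon\in(0,1]$, $h$, $K$ and $\mathcal F$.

**$\epsilon$-greedy exploration with smoothing.** Start from any $\pi_1\in\mathcal F_K$. In round $t$, draw $a_t$ from the density
$$
P_t(a\mid x_t)=(1-\epsilon)\,\mathtt{Smooth}_h(a\mid\pi_t(x_t))+\epsilon,
$$
and form the cost vector
$$
\tilde c_t(b)=\frac{\mathtt{Smooth}_h(a_t\mid b)}{P_t(a_t\mid x_t)}\,\ell_t(a_t),\qquad b\in\mathcal A_K .
$$
Then let $\pi_{t+1}$ be the output of $\mathtt{Train\_tree}$ on $(x_s,\tilde c_s)_{s\le t}$. Integrating over $a_t$ shows that the costs are unbiased:
$$
\mathbb E_t[\tilde c_t(b)\mid x_t]=\mu_{x_t}(b).\tag{1}
$$

**Tree training.** Given $n$ examples, $\mathtt{Train\_tree}$ sets $m=\lfloor n/D\rfloor$ and cuts $\{1,\dots,Dm\}$ into consecutive blocks $B_{D-1},\dots,B_0$ of size $m$. It builds a tree $\tau$ from the bottom up. At a node $v$ of level $d$, it chooses
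$$
f^v\in\operatorname*{argmin}_{f\in\mathcal F}\ \sum_{s\in B_d}\tilde c_s\big(\tau^{v.f(x_s)}(x_s)\big),\tag{2}
$$
with ties broken arbitrarily. In [1], examples on which the two children have equal cost are dropped. This does not change the minimizers.

## 4 Performance guarantees

The assumption is that of [1]: at each node, some classifier always points toward a best action below that node.

**Definition 1.** The pair $(\mathcal F,\mathcal D)$ is *$(h,K)$-realizable* if each internal node $v$ has a classifier $f^{v,\star}\in\mathcal F$ such that, for every $x$, the child $v^\star(x)=v.f^{v,\star}(x)$ satisfies
$$
\min_{b\in\mathcal A(v^\star(x))}\mu_x(b)=\min_{b\in\mathcal A(v)}\mu_x(b).
$$

**Theorem 2 (Informal).** *Fix $h$, and assume $(h,K)$-realizability for every $K$. With $\epsilon$ and $K$ tuned as in [1], CATS satisfies, with high probability,*
$$
\operatorname{Reg}(T,\mathcal F_\infty,h)\le O\big((T^4\ln|\mathcal F|/h^3)^{1/5}\big).
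$$
*A different tuning gives $\tilde O\big((T^3\ln|\mathcal F|/h^3)^{1/4}\big)$.*

The formal version is Theorem 4 in Appendix A. For all parameter values it gives, with probability $1-\delta$,
$$
\operatorname{Reg}(T,\mathcal F_\infty,h)\le\Big(\epsilon+\frac1{Kh}\Big)T+CK\sqrt{\frac{T\ln(|\mathcal F|/\delta)}{\epsilon h}},
\qquad C=\min\Big\{12\sqrt D,\ \frac{16D}{\sqrt{Kh}}\Big\}.\tag{3}
$$

The formal theorem in [1] has the shape of (3), written in $O(\cdot)$ notation that suppresses logarithms. The explicit bound proved there is
$$
1+\Big(\epsilon+\frac1{Kh}\Big)T+40\sqrt D\,K\sqrt{\frac{T\ln(2TK|\mathcal F|/\delta)}{\epsilon h}},
$$
so (3) is stronger for every choice of parameters. Moreover, $C$ stays bounded as $T$ and $K$ grow. If $K\ge h^{-2}$, then $C\le16D\,2^{-D/4}\le34$. Otherwise $C\le12\sqrt D\le17\sqrt{\log_2(1/h)}$.

Against $\mathcal F_K$ the term $T/(Kh)$ is absent, and optimizing $\epsilon$ gives regret
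$$
\tilde O\Big(\big(\min\{K^2/h,\ K/h^2\}\,T^2\ln|\mathcal F|\big)^{1/3}\Big).
$$
The first option is the bound of [1], where its factor $K^{2/3}$ is conjectured to be the cost of node-by-node training. The second shows that, for fixed $h$, the factor is at most $K^{1/3}$ up to logarithms. It does not settle the conjecture when $K$ is of order $1/h$.

## 5 Conclusion

A tree trained node by node satisfies one inequality, the sum of its nodes' optimality conditions. That inequality is enough for the usual finite-class argument, and the regret bound for CATS follows.

## Appendix A. Proof of Theorem 2

We begin with the lemma, and then state and prove the formal theorem. Throughout, let
$$
M=\frac4{\epsilon h},\qquad W=\min\Big\{2K,\frac{4D}h\Big\},\qquad \gamma=\frac1{4MW}=\frac{\epsilon h}{16W}.
$$

### A.1 A bad tree is rarely returned

**Lemma 3.** *Suppose $(\mathcal F,\mathcal D)$ is $(h,K)$-realizable. Let $n\ge0$ and $m=\lfloor n/D\rfloor$. Then every fixed $\tau\in\mathcal F_K$ satisfies*
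$$
\Pr(\pi_{n+1}=\tau)\le e^{-\gamma m\,r(\tau)^2}.
$$

*Proof.* We may assume $m\ge1$. For a level $d$, a context $x$ and a vector $c:\mathcal A_K\to\mathbb R$, define
$$
G_d(x,c)=\sum_{v\text{ at level }d}\Big[c\big(\tau^v(x)\big)-c\big(\tau^{v^\star(x)}(x)\big)\Big].
$$
For $s\in B_d$, put $Z_s=G_d(x_s,\tilde c_s)$. Since $\tau$ is fixed, $Z_s$ is determined by the first $s$ rounds. Comparing $f^v$ with $f^{v,\star}$ in (2) and adding over all internal nodes gives
$$
\pi_{n+1}=\tau\quad\Longrightarrow\quad\sum_{s=1}^{Dm}Z_s\le0.\tag{4}
$$

**Mean.** By (1), for $s\in B_d$ we have $\mathbb E_sZ_s=g_d$, where $g_d=\mathbb E\,G_d(x,\mu_x)$. Fix $x$, and let
$$
\Delta(v)=\mu_x(\tau^v(x))-\min_{b\in\mathcal A(v)}\mu_x(b).
$$
This is nonnegative, and it vanishes at the leaves. By realizability,
$$
\sum_{d=0}^{D-1}G_d(x,\mu_x)=\sum_{v\text{ internal}}\big[\Delta(v)-\Delta(v^\star(x))\big]\ge\Delta(\mathrm{root}),
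$$
where the inequality holds because the nodes $v^\star(x)$ are distinct and none is the root. Averaging over $x$ gives $\sum_dg_d\ge r(\tau)$.

**Size.** The two actions in the term of $G_d$ for node $v$ both lie in $\mathcal A(v)$, and the sets $\mathcal A(v)$ on one level occupy disjoint intervals. Hence $|G_d(x,c)|$ is at most the total variation $\sum_{i=1}^{K-1}|c(\frac iK)-c(\frac{i-1}K)|$ of $c$.

The function $b\mapsto\mathtt{Smooth}_h(a\mid b)$ equals $1/|I_b|\le1/h$ on the interval $I_a$ and is zero elsewhere. Its variation comes from at most two jumps and two monotone pieces, so it is at most $4/h$. Therefore
$$
|Z_s|\le\frac4{h\,P_s(a_s\mid x_s)}\le M .
$$
Since $\mathbb E_s[1/P_s(a_s\mid x_s)]=1$, this also gives $\mathbb E_s|Z_s|\le4/h$. In addition, for $s\in B_d$, $Z_s$ is a signed sum of $2^{d+1}$ nonnegative costs, each of conditional mean at most $1$ by (1). Thus
$$
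\mathbb E_sZ_s^2\le M\,\mathbb E_s|Z_s|\le Mw_d,\qquad\text{where } w_d=\min\{2^{d+1},4/h\}.
$$
Note that $\sum_dw_d\le W$.

**Chernoff bound.** Let $\eta=r(\tau)/(2MW)$, so that $|\eta Z_s|\le1$. We have $e^{-z}\le1-z+z^2$ for $|z|\le1$. So, for $s\in B_d$,
$$
\mathbb E_s\,e^{-\eta Z_s}\le1-\eta g_d+\eta^2Mw_d\le e^{-\eta g_d+\eta^2Mw_d}.
$$
These bounds are deterministic, so they multiply by the tower rule. With (4) and Markov's inequality,
$$
\Pr(\pi_{n+1}=\tau)\le\mathbb E\,e^{-\eta\sum_sZ_s}\le e^{-m(\eta r(\tau)-\eta^2MW)}=e^{-\gamma m\,r(\tau)^2}.\qquad\blacksquare
$$

### A.2 The regret bound

**Theorem 4.** *Suppose $(\mathcal F,\mathcal D)$ is $(h,K)$-realizable. Let $\delta\in(0,1)$ and $L=\ln(|\mathcal F|/\delta)$. With probability at least $1-\delta$, CATS satisfies (3), and its regret against $\mathcal F_K$ satisfies the same bound without the term $T/(Kh)$. Both bounds also hold in expectation, with $\delta$ replaced by $1$.*

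*In particular, suppose $\theta=L/(Th^3)<1$, and let $K$ be the power of two in $[\frac1{\epsilon h},\frac2{\epsilon h})$. Then, with probability at least $1-\delta$:*

1. *For $\epsilon=\theta^{1/5}$, the tuning of [1], $\operatorname{Reg}(T,\mathcal F_\infty,h)\le(2+2C)\,(T^4L/h^3)^{1/5}$. The leading factor is at most $70$ once $T\ge L/h^8$.*
2. *For $\epsilon=\theta^{1/4}$, $\operatorname{Reg}(T,\mathcal F_\infty,h)\le34D\,(T^3L/h^3)^{1/4}$.*

If $\theta\ge1$, both rates are at least $T$ and hold trivially.

*Proof.* **Reduction to excess loss.** The function $\mu_x$ is $1/h$-Lipschitz. Indeed, if $|I_b|\ge|I_{b'}|$, then the uniform distributions on $I_b$ and $I_{b'}$ are at total variation distance $|I_b\setminus I_{b'}|/|I_b|\le|b-b'|/h$. Every action is within $1/K$ of $\mathcal A_K$, so every policy has $\lambda_h(\pi)\ge\lambda^\star-1/(Kh)$. Also, $\mathbb E_t[\ell_t(a_t)]\le\lambda_h(\pi_t)+\epsilon$. Hence
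$$
\operatorname{Reg}(T,\mathcal F_\infty,h)\le\Big(\epsilon+\frac1{Kh}\Big)T+\sum_{t=1}^Tr(\pi_t).\tag{5}
$$
Policies in $\mathcal F_K$ have $\lambda_h\ge\lambda^\star$, so against them the term $T/(Kh)$ is not needed. If $|\mathcal F|=1$, realizability gives $r(\pi_t)=0$ and we are done. Assume from now on that $|\mathcal F|\ge2$.

**Summing over trees and rounds.** Let $Y_t=r(\pi_t)\sqrt{\gamma t/D}$ and $m_t=\lfloor(t-1)/D\rfloor$. We have $t/D\le m_t+1$, $r\le1$ and $e^\gamma\le2$. So Lemma 3 gives
$$
\mathbb E\,e^{Y_t^2}\le e^\gamma\sum_{\tau\in\mathcal F_K}\Pr(\pi_t=\tau)\,e^{\gamma m_tr(\tau)^2}\le2|\mathcal F|^{K-1}\le|\mathcal F|^K .
$$
Let $\bar Y$ be the average of $Y_1,\dots,Y_T$ with weights proportional to $t^{-1/2}$. Since $y\mapsto e^{y^2}$ is convex, $\mathbb E\,e^{\bar Y^2}\le|\mathcal F|^K$. By Markov's inequality, $\bar Y^2\le\ln(|\mathcal F|^K/\delta)\le KL$ with probability at least $1-\delta$. On this event,
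$$
\sum_{t=1}^Tr(\pi_t)=\bar Y\sqrt{\frac D\gamma}\,\sum_{t=1}^Tt^{-1/2}
\le8\sqrt{\frac{DWKTL}{\epsilon h}}\le CK\sqrt{\frac{TL}{\epsilon h}} .
$$
Together with (5), this proves (3). Jensen's inequality gives $\mathbb E\bar Y\le\sqrt{K\ln|\mathcal F|}$, which proves the bounds in expectation.

**Tuning.** For the stated $K$, the right side of (3) is at most $2\epsilon T+2CT\sqrt{\theta/\epsilon^3}$.

If $\epsilon=\theta^{1/5}$, this equals $(2+2C)\epsilon T$. When $T\ge L/h^8$ we have $\epsilon\le h$, so $K\ge h^{-2}$ and $C\le34$.

If $\epsilon=\theta^{1/4}$, then $C\le16D\sqrt\epsilon$, so the bound is at most $(2+32D)\epsilon T\le34D\epsilon T$. $\blacksquare$

## Appendix B. CATS without data partitioning

This appendix is not needed for Theorem 2. The implementation in [1] approximates a version of $\mathtt{Train\_tree}$ in which every level uses all the data, that is, $B_d=\{1,\dots,n\}$ in (2). The statistical analysis in [1] does not cover this version.

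**Theorem 5.** *Under $(h,K)$-realizability, CATS without data partitioning satisfies (3) with $C=28$, with probability at least $1-\delta$.*

*Proof.* In the proof of Lemma 3, take $Z_s=\sum_dG_d(x_s,\tilde c_s)$ for $s\le n$. As before, $\pi_{n+1}=\tau$ implies $\sum_{s\le n}Z_s\le0$. The estimates for single levels give $\mathbb E_sZ_s\ge r(\tau)$ and $|Z_s|\le DM$. By the triangle inequality in $L^2$, they also give
$$
\mathbb E_sZ_s^2\le M\Big(\sum_{d=0}^{D-1}2^{(d+1)/2}\Big)^2\le12KM .
$$
Redefine $W=12K$, and change $\gamma$ and $\eta$ accordingly. Then $|\eta Z_s|\le D/(24K)\le1$, so the Chernoff step proves Lemma 3 with $m=n$. The proof of Theorem 4, with $Y_t=r(\pi_t)\sqrt{\gamma t}$ and $m_t=t-1$, now gives (3) with constant $8\sqrt{12}<28$. $\blacksquare$
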